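\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}

\title{Random Projections for Linear Support Vector Machines:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n$ labeled points span a $\rho$-dimensional subspace of $\R^d$. A theorem of Paul, Boutsidis, Magdon-Ismail and Drineas says that a randomized Hadamard projection to $\rho/\epsilon^2$ dimensions, up to logarithmic factors, increases the squared radius--margin ratio of the soft-margin support vector machine by a factor of at most $(1+\epsilon)/(1-\epsilon)$, with high probability. We give a short proof that quotes no matrix concentration theorem and no trace inequality. The projection is controlled by a scalar differential inequality, $f''\le Lf'$, and the margin by a quadratic inequality. The proof covers non-separable data, for which an identity used in the original argument fails.
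\end{abstract}

\section{Introduction}

A linear Support Vector Machine (SVM) learns a hyperplane from points $x_1,\dots,x_n\in\R^d$ with labels $y_i\in\{-1,+1\}$. It trades the width $\gamma$ of the margin against violations of that margin, at a rate set by a parameter $C>0$. If the points lie in a ball of radius $B$, the classical generalization bounds depend on $B^2/\gamma^2$ \cite{Vapnik}. A method that reduces the number of features should therefore not increase this ratio by much.

Paul, Boutsidis, Magdon-Ismail and Drineas \cite{PBMD} gave such a guarantee for a fast random projection drawn without looking at the data. The purpose of this paper is to prove their theorem by elementary means.

\subsection{Notation and SVM Basics}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, $e_i$ for the standard basis vectors, and $\one$ for the all-ones vector. The matrix $X\in\R^{n\times d}$ has rows $x_i^T$ and rank $\rho\ge1$. The columns of $V\in\R^{d\times\rho}$ are an orthonormal basis of its row space, so $X=XVV^T$. With $Y=\mathrm{diag}(y_1,\dots,y_n)$, the dual of the 1-norm soft-margin SVM is
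\begin{equation}\label{eq:svm}
\max_{\alpha\in K}\ \one^T\alpha-\tfrac12\norm{X^TY\alpha}^2,
\qquad K=\{\alpha\in[0,C]^n:\ \one^TY\alpha=0\}.
\end{equation}
A maximizer $\alpha^*$ gives the weight vector $w^*=X^TY\alpha^*$ and the margin $\gamma^*=1/\norm{w^*}$. If $w^*=0$, we take $\gamma^*=\infty$. The radius of the data is $B=\min_c\max_i\norm{x_i-c}$.

\subsection{Dimension Reduction}

A matrix $R\in\R^{d\times r}$ sends each $x_i$ to $R^Tx_i$. The SVM on these points solves
\begin{equation}\label{eq:svmR}
\max_{\alpha\in K}\ \one^T\alpha-\tfrac12\norm{R^TX^TY\alpha}^2 .
\end{equation}
Let $\tilde\alpha^*$ be a maximizer, $\tilde w^*=R^TX^TY\tilde\alpha^*$ its weight vector, $\tilde\gamma^*=1/\norm{\tilde w^*}$ its margin, and $\tilde B$ the radius of the projected points.

\subsection{Our Contribution}

We prove the main theorem of \cite{PBMD}, with an explicit constant.

\begin{theorem}\label{thm:main}
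Let $\epsilon\in(0,1/2]$, $\delta\in(0,1)$ and $C>0$. Let $R\in\R^{d\times r}$ be the randomized Hadamard transform of Section~\ref{sec:rp}, where
\begin{equation}\label{eq:r}
r\ \ge\ 8\rho\epsilon^{-2}\,\ln(2\rho d/\delta)\,\ln(2\rho/\delta).
\end{equation}
With probability at least $1-2\delta$,
\[
\frac{\tilde B^2}{\tilde\gamma^{*2}}\ \le\ \frac{1+\epsilon}{1-\epsilon}\cdot\frac{B^2}{\gamma^{*2}} .
\]
\end{theorem}

In \cite{PBMD}, $r$ is a sufficiently large constant times
$\rho\epsilon^{-2}\ln(\rho d/\delta)\ln\!\big(\rho\epsilon^{-2}\delta^{-1}\ln(\rho d/\delta)\big)$.
For $d\ge2$, the right side of \eqref{eq:r} is at most $16$ times this expression, so Theorem~\ref{thm:main} implies their statement.

As in \cite{PBMD}, we show that $R$ is nearly an isometry on the row space of $X$ and then deduce bounds on the margin and the radius. Each of the three steps becomes simpler.
\begin{itemize}
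\item \emph{The projection.} Every column of $R$ adds a rank-one term to a Gram matrix. Along a rank-one direction, the second derivative of the trace exponential is an average of products of two scalars. One use of H\"older's inequality then does the work of the Golden--Thompson inequality or of Lieb's theorem.
\item \emph{The margin.} The sum of the optimality conditions of \eqref{eq:svm} and \eqref{eq:svmR} gives a quadratic inequality in $\norm{w^*}$ and $\norm{\tilde w^*}$, and factoring it finishes the step. We need not compare optimal values or estimate the distance between solutions.
\item \emph{The radius.} The center of the ball can be taken in the row space, so no second subspace has to be embedded.
\end{itemize}
Apart from calculus and the spectral theorem, we use only the scalar inequalities of H\"older, Markov and Hoeffding.

\subsection{Prior work}

The margin argument of \cite{PBMD} compares the optimal values of \eqref{eq:svm} and \eqref{eq:svmR}. It converts values to margins by the identity $\norm{w^*}^2=\one^T\alpha^*$, which is used again in \cite{PMD}. This identity holds for the hard-margin SVM, but it fails once a margin constraint is violated. For example, the points $\pm e_1$ with labels $\pm1$ and $C=1/4$ have $\alpha^*=(1/4,1/4)$, so $\norm{w^*}^2=1/4$ and $\one^T\alpha^*=1/2$. Our proof does not use the identity.

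The closest precedent for our margin step is due to Zhang, Mahdavi, Jin, Yang and Zhu \cite{Zhang}, from whom we take the idea of combining the optimality conditions of the two dual problems; see also Pilanci and Wainwright \cite{PW}. Zhang et al.\ treat differentiable losses and Gaussian projections, and they bound the distance from $w^*$ to the recovered vector $X^TY\tilde\alpha^*$. Their argument can be adapted to \eqref{eq:svm}. Followed by a triangle inequality and a change of norm, it bounds $\norm{\tilde w^*}^2$ by $(1+\epsilon)(1-\epsilon)^{-2}\norm{w^*}^2$, which would also repair \cite{PBMD} after rescaling $\epsilon$. We compare the two norms directly and obtain the sharp factor $(1-\epsilon)^{-1}$.

Most of the depth of the earlier proofs lies in the near-isometry. In \cite{PBMD} it is imported from Drineas, Mahoney, Muthukrishnan and Sarl\'os \cite{DMMS}. They rely on Oliveira's form of Rudelson's sampling inequality \cite{Oliveira}, whose proof uses symmetrization, a matrix Khintchine-type bound and the Golden--Thompson inequality. Tropp's shorter analysis \cite{Tropp} quotes concentration for convex Lipschitz functions and a matrix Chernoff bound derived from Lieb's concavity theorem. Mackey, Jordan, Chen, Farrell and Tropp \cite{MJCFT} obtain matrix concentration without Golden--Thompson or Lieb. They too integrate a differential inequality, which they derive from exchangeable pairs, a conditional variance bound and a mean value trace inequality.

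We keep two standard ideas: flattening by random signs, as in \cite{AC,DMMS}, and tracking a trace exponential one sample at a time, as in Ahlswede and Winter \cite{AW}. The latter method rests on Golden--Thompson, which is usually proved from the Lie product formula and an iterated trace inequality (see \cite[Section 5]{Oliveira}). Lemma~\ref{lem:rankone} below is essentially its rank-one case, so the statement is not new. What we supply is a direct proof of a few lines. Katsnelson \cite{Kats} studied the same rank-one trace function for a different purpose, using the Lie product formula.

\section{Random Projection Matrices}\label{sec:rp}

We use the transform of \cite{PBMD}, which goes back to Ailon and Chazelle \cite{AC}. After appending zero features, which at most doubles $d$, we may assume that $d\ge2$ is a power of two. Set
\[
R=\sqrt{d/r}\;DHS .
\]
Here $D$ is a $d\times d$ diagonal matrix of independent uniform signs, and $H$ is the normalized Walsh--Hadamard matrix. The matrix $S$ has columns $e_{i_1},\dots,e_{i_r}$, where the indices are uniform in $\{1,\dots,d\}$ and independent of each other and of $D$. All we need about $H$ is that it is orthogonal and has entries $\pm d^{-1/2}$.

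For the signs we use Hoeffding's inequality \cite{Hoeffding} in the following form. If the $\sigma_j$ are independent uniform signs and $\sum_jc_j^2=1$, then
\begin{equation}\label{eq:hoeffding}
\Pr\Big[\big(\textstyle\sum_j\sigma_jc_j\big)^2>\tau\Big]\le2e^{-\tau/2}\qquad(\tau>0).
\end{equation}

\section{Margin and Radius are preserved under Random Projection}

We begin with the effect of a rank-one update on the trace exponential.

\begin{lemma}\label{lem:rankone}
Let $A$ be a real symmetric matrix, let $L>0$, and let $z$ be a vector with $\norm z^2\le L$. For every $\theta\in\R$,
\[
\tr e^{A+\theta zz^T}\ \le\ \tr e^A+\frac{e^{L\theta}-1}{L}\,z^Te^Az .
\]
\end{lemma}

\begin{proof}
Put $A_t=A+tzz^T$ and $f(t)=\tr e^{A_t}$. Duhamel's formula reads
\[
\frac{d}{dt}e^{A_t}=\int_0^1e^{sA_t}zz^Te^{(1-s)A_t}\,ds .
\]
(To verify it, integrate $\frac{d}{ds}\big(e^{sA_{t+h}}e^{(1-s)A_t}\big)$ over $[0,1]$, divide by $h$, and let $h\to0$.) Applying it twice gives
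\[
f'(t)=z^Te^{A_t}z,\qquad
f''(t)=\int_0^1\big(z^Te^{sA_t}z\big)\big(z^Te^{(1-s)A_t}z\big)\,ds .
\]
Let $\zeta_k$ be the coordinates of $z$ in an orthonormal eigenbasis of $A_t$, with eigenvalues $\lambda_k$. By H\"older's inequality, for $0\le s\le1$,
\[
0\le z^Te^{sA_t}z=\sum_k\zeta_k^2e^{s\lambda_k}
\le\Big(\sum_k\zeta_k^2\Big)^{1-s}\Big(\sum_k\zeta_k^2e^{\lambda_k}\Big)^{s}
\le L^{1-s}f'(t)^s .
\]
Multiplying the bounds for $s$ and $1-s$ yields $f''\le Lf'$, so $e^{-Lt}f'(t)$ is nonincreasing. Hence $f'(t)\le e^{Lt}f'(0)$ for $t\ge0$, and the reverse holds for $t\le0$. For either sign of $\theta$, integration gives $f(\theta)-f(0)\le f'(0)\int_0^\theta e^{Lt}\,dt$.
\end{proof}

The next lemma is the only probabilistic step.

\begin{lemma}\label{lem:embed}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-2\delta$ the matrix $M=V^TRR^TV$ satisfies
\begin{equation}\label{eq:embed}
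\norm{M-I}\le\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_d\in\R^\rho$ be the columns of $\sqrt d\,V^TDH$. Since $DH$ is orthogonal, $\frac1d\sum_iz_iz_i^T=I$. Each of the $\rho d$ coordinates of these vectors is a sum of the form in \eqref{eq:hoeffding}. By a union bound with $\tau=2\ln(2\rho d/\delta)$, with probability at least $1-\delta$,
\[
\norm{z_i}^2\le L:=2\rho\ln(2\rho d/\delta)\quad\text{for all }i .
\]
Fix such a $D$. Put $G_j=\sum_{l\le j}z_{i_l}z_{i_l}^T$, so that $G_0=0$ and $G_r=rM$, and let $\theta=\pm\epsilon/(2L)$. Apply Lemma~\ref{lem:rankone} with $A=\theta G_{j-1}$ and $z=z_{i_j}$, and average over $i_j$. The average of $z^Te^Az$ is $\tr e^A$, so
\[
\E\tr e^{\theta G_j}\le\Big(1+\frac{e^{L\theta}-1}{L}\Big)\E\tr e^{\theta G_{j-1}}
\le e^{\theta+L\theta^2}\,\E\tr e^{\theta G_{j-1}} .
\]
Here we used $e^x\le1+x+x^2$ for $|x|\le1$, and then $1+x\le e^x$. After $r$ steps,
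\[
\E\tr e^{r\theta(M-I)}\le\rho\,e^{rL\theta^2}=\rho\,e^{r\epsilon^2/(4L)} .
\]
If \eqref{eq:embed} fails, this trace exceeds $e^{r\epsilon^2/(2L)}$ for one of the two values of $\theta$. By Markov's inequality, that has probability at most $2\rho\,e^{-r\epsilon^2/(4L)}$, which is at most $\delta$ by \eqref{eq:r}.
\end{proof}

The remaining steps are deterministic. We treat the margin first.

\begin{theorem}\label{thm:margin}
If a matrix $R$ satisfies \eqref{eq:embed} with $\epsilon<1$, then
\[
(1-\epsilon)\norm{w^*}^2\le\norm{\tilde w^*}^2\le(1-\epsilon)^{-1}\norm{w^*}^2 .
\]
In particular, $\tilde\gamma^{*2}\ge(1-\epsilon)\gamma^{*2}$.
\end{theorem}

\begin{proof}
Write $X^TY\alpha^*=Vu$ and $X^TY\tilde\alpha^*=Vv$, and let $T=M^{1/2}$. Then $a:=\norm{w^*}=\norm u$ and $b:=\norm{\tilde w^*}=\norm{Tv}$. Both problems have the same convex feasible set. At each maximizer, the derivative of its objective in the direction of the other maximizer is therefore at most zero:
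\[
\one^T(\tilde\alpha^*-\alpha^*)\le u^T(v-u),\qquad
\one^T(\alpha^*-\tilde\alpha^*)\le v^TM(u-v).
\]
Let $\kappa=\sqrt{1-\epsilon}$. By \eqref{eq:embed}, the eigenvalues of $T$ lie in $[\kappa,\kappa^{-1}]$, and on this interval $t+t^{-1}\le\kappa+\kappa^{-1}$. Adding the two inequalities, we get
\[
a^2+b^2\ \le\ u^T(I+M)v\ =\ u^T(T^{-1}+T)\,Tv\ \le\ (\kappa+\kappa^{-1})\,ab .
\]
This says $(b-\kappa a)(b-\kappa^{-1}a)\le0$, so $\kappa a\le b\le\kappa^{-1}a$.
\end{proof}

The same condition controls the radius.

\begin{theorem}\label{thm:radius}
If a matrix $R$ satisfies \eqref{eq:embed}, then $\tilde B^2\le(1+\epsilon)B^2$.
\end{theorem}

\begin{proof}
Let $c$ be the center of the smallest ball containing the $x_i$, and use $R^TVV^Tc$ as the new center. Since $x_i=VV^Tx_i$, for every $i$ we have
\[
\norm{R^Tx_i-R^TVV^Tc}^2=\norm{R^TVV^T(x_i-c)}^2\le\norm M\,\norm{x_i-c}^2\le(1+\epsilon)B^2 .\qedhere
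\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:embed}, \eqref{eq:embed} holds with probability at least $1-2\delta$. On that event, Theorems~\ref{thm:margin} and~\ref{thm:radius} give $\tilde B^2\norm{\tilde w^*}^2\le\frac{1+\epsilon}{1-\epsilon}B^2\norm{w^*}^2$.
\end{proof}

The proof is now complete. We add three remarks, none of which it needs.

\paragraph{Regression.}
Theorem~\ref{thm:margin} remains true if $K$ is any convex set and $\one^T\alpha$ is replaced by any concave function $g(\alpha)$. Indeed, comparing $\alpha^*$ with $\alpha^*+t(\tilde\alpha^*-\alpha^*)$ as $t\downarrow0$ gives $g(\tilde\alpha^*)-g(\alpha^*)\le u^T(v-u)$. The second inequality is obtained in the same way, and $g$ cancels in the sum. Taking $Y=I$, $g(\alpha)=y^T\alpha-\eta\sum_i|\alpha_i|$ and $K=\{\alpha\in[-C,C]^n:\one^T\alpha=0\}$ proves the margin bound stated in \cite{PBMD} for regression with the $\eta$-insensitive loss.

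\paragraph{The sum of the multipliers.}
Since \cite{PBMD} identifies $1/\gamma^{*2}$ with $\one^T\alpha^*$, we note that Theorem~\ref{thm:main} also holds under that reading. Let $Z$ and $\tilde Z$ be the optimal values of \eqref{eq:svm} and \eqref{eq:svmR}. Under \eqref{eq:embed}, evaluating \eqref{eq:svm} at the feasible point $(1-\epsilon)\tilde\alpha^*$ gives $Z\ge(1-\epsilon)\tilde Z$. Hence
$\one^T\alpha^*=Z+a^2/2\ge(1-\epsilon)(\tilde Z+b^2/2)=(1-\epsilon)\one^T\tilde\alpha^*$.

\paragraph{Fewer dimensions.}
The standard Gaussian linearization (see, e.g., \cite{HKZ}) can replace \eqref{eq:hoeffding}. For a standard Gaussian vector $\xi\in\R^\rho$, the bound $\cosh x\le e^{x^2/2}$ gives
\[
\E_D\,e^{\norm{z_i}^2/4}=\E_\xi\E_D\,e^{\xi^Tz_i/\sqrt2}\le\E_\xi\,e^{\norm\xi^2/4}=2^{\rho/2}.
\]
By Markov's inequality and a union bound, we may then take $L=2\rho+4\ln(d/\delta)$ in Lemma~\ref{lem:embed}. So $r\ge8\epsilon^{-2}(\rho+2\ln(d/\delta))\ln(2\rho/\delta)$ suffices. For constant $\epsilon$ and $\delta=1/\rho$, this is the order obtained in \cite{Tropp}.

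\section{Conclusions and open problems}

The radius--margin theorem follows from two scalar inequalities, $f''\le Lf'$ and $a^2+b^2\le(\kappa+\kappa^{-1})ab$. Theorems~\ref{thm:margin} and~\ref{thm:radius} use only \eqref{eq:embed}, so they apply to any projection with that property, for all labelings and all values of $C$ at once. Both bounds in Theorem~\ref{thm:margin} are attained by the points $\pm e_1$ with labels $\pm1$ and $R=\sqrt{1-\epsilon}\,I$: the lower one for small $C$ and the upper one for large $C$. Our argument needs $R$ to embed the entire row space. It does not answer the question raised in \cite{PBMD} about data that are only approximately of low rank.

\end{document}
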